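# Trap-Free Inputs for Multi-Kernel Correntropy Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Multi-kernel correntropy (MKC) scores a model with a Gaussian mixture kernel whose weights, centers and bandwidths are fitted to the model's own errors. It is intended for multimodal noise, which the usual guarantees for nonconvex robust regression exclude. We ask which input distributions keep the resulting objective free of traps for *every* noise distribution. We give a necessary and sufficient condition in all dimensions, and it involves neither the number of kernels nor the bandwidths. For independent or spherically symmetric features, the condition is that each feature be self-decomposable. Thus Gaussian, Laplace, logistic and Student inputs are trap-free, while uniform and binary inputs are not. With dependent features the condition is strictly weaker, and even a bounded input can be trap-free. For a broad class of self-decomposable inputs, we also prove that alternating optimization converges linearly to an error of order $\sqrt{L/N}$, with $L$ features and $N$ samples, without a warm start and without symmetry, unimodality or moments of the noise.

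**Index Terms**—Multi-kernel correntropy, robust learning, spurious maxima, self-decomposability, global convergence.

## I. INTRODUCTION

A robust cost function rejects outliers by giving up convexity, so a learning algorithm may stop at a poor local optimum. Correntropy [1], mixture correntropy [2] and correntropy with a variable center [3] all carry this risk. Chen *et al.* [4] introduced multi-kernel correntropy (MKC), whose kernel is a Gaussian mixture with free centers. They choose the kernel by $L_2$ matching to the error density (see also [5]), and alternate this choice with a fixed-point update of the model. Since both the kernel and the noise may now have many peaks, one might expect spurious maxima to be unavoidable.

Existing theory does not settle the matter. The convergence proof in [4] freezes the kernel and needs large bandwidths, and the invexity results for error entropy in [6] depend on the choice of kernel parameter. For sub-Gaussian inputs, Mei, Bai and Montanari [7] proved that nonconvex robust regression has a single stationary point, and [8] allows a small contamination in addition. Both assume symmetric nominal noise and a sign condition which, for correntropy, says that the smoothed noise density has one peak. Montanari and Saeed [9] treat sample sizes proportional to the dimension, for a fixed loss and Gaussian inputs.

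In this paper we leave the noise unrestricted and determine the admissible inputs. Free centers make the criterion translation invariant, so adding independent noise to the error can never raise it. We show that this monotonicity is the only thing that can exclude traps for all noise laws. The result is an exact criterion, which for independent features selects Lévy's class of self-decomposable laws [10]. We then obtain a finite-sample guarantee for the alternating optimization. Its rate is already known for convex losses [11]. Here it is reached by a nonconvex, data-dependent criterion from a distant starting point.

Our separation argument follows the classical comparison of translation experiments, which goes back to Blackwell, Boll and Strassen (see [12], [13]). The additional work is to realize every separating function by an actual noise distribution, although the kernel is selected by the criterion and is not ours to choose.

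Section II introduces the performance surface and its properties. Section III characterizes the trap-free inputs, and Section IV treats convergence. Two examples appear in Section V, and Section VI concludes.

## II. THE MKC PERFORMANCE SURFACE

### A. Definitions

Consider the linear-in-parameter model $T=h\beta^*+\rho$. The input $h\in\mathbb R^L$ is a random row vector that is not concentrated on an affine hyperplane. (An intercept is absorbed by the centers.) The noise $\rho$ is independent of $h$ and has an arbitrary law $p$. With $u=\beta^*-\beta$, the error is $e=\rho+hu$. We write $q_u$ for the law of $hu$.

Let $\kappa_\sigma$ be the $\mathcal N(0,\sigma^2)$ density, and let $\Omega$ be a closed set of bandwidths with smallest element $\sigma_0>0$. In [4], $\Omega$ is finite. If $\Omega$ is unbounded, we assume $m\ge2$ and $\mathbf E\|h\|<\infty$. The class $\mathcal G$ consists of the kernels

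$$g=\sum_{i=1}^m\lambda_i\kappa_{\sigma_i}(\cdot-c_i),\qquad \lambda_i\ge0,\quad c_i\in\mathbb R,\quad \sigma_i\in\Omega .$$

For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\mathbb R)$. For a finite signed measure $P$, put

$$U(g,P)=\int g\,dP-\tfrac12\|g\|^2,\qquad F(P)=\sup_{g\in\mathcal G}U(g,P).\tag{1}$$

Here $U$ is the objective of [4, Eq. (21)]. The *performance surface* is

$$\Phi(u)=F(p*q_u).\tag{2}$$

Since $F(tP)=t^2F(P)$ for $t>0$, we may use unnormalized noise densities. Given $N$ independent samples, $\hat{\mathbf E}$ denotes the sample mean, and $\hat\Phi(u)$ is $F$ of the empirical law of $e$.

A *region* is a bounded open set $O\subset\mathbb R^L$ with $0\notin\bar O$. It is a *trap* if $\Phi(u)>\max_{\partial O}\Phi$ for some $u\in O$. The input is *trap-free* if no noise law produces a trap.

We study the alternating optimization of [4] with an exact kernel fit and no regularization.

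**Algorithm 1.** Given $\beta_0$, repeat for $k=0,1,\dots$, with $e=T-h\beta_k$:

1. Choose any $g_k\in\mathcal G$ maximizing $\hat{\mathbf E}g(e)-\frac12\|g\|^2$. With its parameters, put $\psi_k=\sum_i\lambda_i\sigma_i^{-2}\kappa_{\sigma_i}(\cdot-c_i)$.
2. Compute $A_k=\hat{\mathbf E}[\psi_k(e)h^Th]$ and $\nabla_k=\hat{\mathbf E}[g_k'(e)h^T]$.
3. Set $\beta_{k+1}=\beta_k-A_k^{-1}\nabla_k$.

Step 3 is a rearrangement of [4, Eq. (18)]. It is defined whenever the sampled inputs span $\mathbb R^L$. We write $u_k=\beta^*-\beta_k$.

### B. Properties

**Property 1:** We have $F_1(P)\le F(P)\le mF_1(P)$, where

$$F_1(P)=\sqrt\pi\sup_{\sigma\in\Omega,\;c\in\mathbb R}\sigma\,[(\kappa_\sigma*P)(c)]_+^2 .\tag{3}$$

*Proof:* Since $\|\kappa_\sigma\|^2=1/(2\sqrt\pi\sigma)$, maximizing over the weight shows that (3) is the best value for one kernel. The cross terms in $\|g\|^2$ are nonnegative, which gives the upper bound. ∎

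**Property 2:** For a probability measure $P$, the supremum in (1) is attained. Every maximizer satisfies $\|g\|^2=\int g\,dP=2F(P)>0$ and belongs to $\mathcal G_0=\{g\in\mathcal G:\|g\|^2\le m/\sigma_0\}$. On $\mathcal G_0$, the sup norms and total variations of $g,g',g'',g'''$ and of the associated $\psi$ are bounded in terms of $m$ and $\sigma_0$.

*Proof:* Rescaling $g$ optimally gives $\|g\|^2=\int g\,dP=2U(g,P)$, and $0<2F(P)\le m/\sigma_0$ by Property 1. The bounds follow from $\lambda_i^2\le2\sqrt\pi\sigma_i\|g\|^2$.

Take a maximizing sequence in $\mathcal G_0$. Along a subsequence, each component either has convergent parameters or has $\sigma_i+|c_i|\to\infty$. Components of the second kind tend to zero pointwise and boundedly, and deleting them does not increase $\|g\|$. The others converge to a maximizer. ∎

*Remark:* Hence $F$ is Lipschitz for the bounded-Lipschitz and Kolmogorov distances. In particular $\Phi$ is continuous, and a trap survives small weak perturbations of the noise. The Glivenko–Cantelli theorem for half-spaces gives $\sup_u|\hat\Phi(u)-\Phi(u)|\to0$ almost surely.

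**Property 3:** Suppose that

$$hu\overset{d}{=}hV+W,\qquad (V,W)\in\mathbb R^L\times\mathbb R\ \text{ independent of }h.\tag{4}$$

Then $\Phi(u)\le\mathbf E\Phi(V)$. The inequality is strict if $V$ is constant and $W$ has unbounded support.

*Proof:* Let $g$ be optimal at $u$. Translation preserves $\mathcal G$ and $\|g\|$, so

$$\Phi(u)=\mathbf E\,U\big(g(\cdot+W),\,p*q_V\big)\le\mathbf E\Phi(V).$$

For constant $V$, the integrand is negative when $|W|$ is large, whereas $\Phi(V)>0$. ∎

*Remark:* Taking $V=0$ shows that $\beta^*$ is always a global maximizer. This fails for every input if the kernel is fixed and centered at zero. Indeed, if $\rho=\pm a$ with equal probabilities and $u\ne0$, Fatou's lemma gives $\mathbf Eg(\rho+hu)/\mathbf Eg(\rho)\to\infty$ as $a\to\infty$.

**Property 4:** In Algorithm 1, $\hat\Phi\ge\hat\Phi(u_k)$ on the whole segment $[u_k,u_{k+1}]$, and

$$\hat\Phi(u_{k+1})\ge\hat\Phi(u_k)+\tfrac12\nabla_k^TA_k^{-1}\nabla_k .$$

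*Proof:* We use the standard half-quadratic bound. Convexity of the exponential gives $g_k(x+y)\ge g_k(x)+g_k'(x)y-\frac12\psi_k(x)y^2$. Therefore $\hat\Phi(u_k+d)\ge\hat\Phi(u_k)+\nabla_k^Td-\frac12d^TA_kd$. Take $d=tA_k^{-1}\nabla_k$ with $0\le t\le1$. ∎

*Remark:* The algorithm cannot jump out of a trap. If $u_0\in O$ and $\Phi(u_0)>\max_{\partial O}\Phi$, then almost surely, for all large $N$, every iterate stays in $O$.

## III. CHARACTERIZATION OF TRAP-FREE INPUTS

**Theorem 1:** Let $O$ be a region and $u\in O$. Exactly one of the following holds.

1. There is a decomposition (4) with $V\in\partial O$ almost surely.
2. There is a noise law with $\Phi(u)>\max_{\partial O}\Phi$. It can be taken to be a finite Gaussian mixture.

Consequently, $h$ is trap-free if and only if the first alternative holds for all $O$ and $u\in O$.

*Proof:* By Property 3, the alternatives exclude each other. Suppose that the first fails. Finite Gaussian mixtures are weakly dense, so it suffices to find any noise law as in the second. Put $b_R(x)=e^{-x^2/2R^2}$.

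*Step 1: A separating trigonometric polynomial.* Consider the measures $\int q_v*\delta_c\,\nu(dv,dc)$, where $\nu$ ranges over sub-probability measures on $\partial O\times\mathbb R$. They form a convex weak-* compact subset of $C_0(\mathbb R)^*$, because $f\mapsto\mathbf Ef(hv+c)$ maps $C_0(\mathbb R)$ into $C_0(\partial O\times\mathbb R)$. This set does not contain $q_u$, since a representing $\nu$ would have mass one. The Hahn–Banach theorem gives $f\in C_0(\mathbb R)$ with

$$\mathbf Ef(hu)>\sup_{v\in\partial O,\;c}\mathbf Ef(hv+c).\tag{5}$$

By uniform approximation, we may assume that $f$ is supported in some $[-B,B]$.

Choose $B'$ with $\Pr(|hv|>B')\le\delta$ for all $v\in\bar O$. Replace $f$ by $\sum_{j\in\mathbb Z}f(\cdot+j\ell)$, where $\ell>2(B+B')$. On each interval $[c-B',c+B']$ at most one summand is nonzero, and for $c=0$ it is the one with $j=0$. So the gap in (5) shrinks by at most $4\delta\|f\|_\infty$, and (5) survives for small $\delta$.

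By Fejér's theorem, we may now take $f$ to be a trigonometric polynomial. Subtracting a constant makes the two sides of (5) equal to $\eta$ and $-\eta$ for some $\eta>0$. For any prescribed $\sigma_*>0$, there is a trigonometric polynomial $w$ with $(\kappa_{\sigma_*}*w)(x)=f(-x)$. After rescaling $w$ and $\eta$, we have $|w|\le1$ and

$$(\kappa_{\sigma_*}*w*q_u)(0)\ge\eta,\qquad \kappa_{\sigma_*}*w*q_v\le-\eta\ \text{ on }\mathbb R\quad(v\in\partial O).\tag{6}$$

*Step 2: Bounded $\Omega$.* Here (3) also makes sense for bounded densities. For every continuous periodic $\tilde p\ge0$ and every $v$,

$$F\big((b_R\tilde p)*q_v\big)\ \uparrow\ mF_1(\tilde p*q_v)\qquad(R\to\infty).\tag{7}$$

The upper bound follows from Property 1 and $b_R\le1$. For the limit, take the best single kernel for $\tilde p*q_v$ and place $m$ copies of it $n$ periods apart. Let $R\to\infty$, and then let $n\to\infty$ to remove the cross terms.

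Use (6) with $\sigma_*=\max\Omega$. By continuity, there is $\sigma'\in(0,\sigma_*)$ such that $\kappa_\sigma*w*q_v\le0$ for all $\sigma\in[\sigma',\sigma_*]$ and $v\in\partial O$. Choose $\epsilon\in(0,1)$ with $\sigma'(1+\epsilon)^2\le\sigma_*$, and put $\tilde p=1+\epsilon w$. For $v\in\partial O$,

$$F_1(\tilde p*q_v)\le\sqrt\pi\sigma_*<\sqrt\pi\sigma_*(1+\epsilon\eta)^2\le F_1(\tilde p*q_u).$$

By (7), the noise density $b_R\tilde p$ works for large $R$.

*Step 3: Unbounded $\Omega$, localization.* Use (6) with $\sigma_*=\sigma_0$, and put $s_v=(b_rw)*q_v$. If $Y$ has law $\kappa_{\sigma_0}*q_v$, then

$$\kappa_{\sigma_0}*s_v=b_r\cdot(\kappa_{\sigma_0}*w*q_v)+\xi_v,\qquad |\xi_v(x)|\le\mathbf E|b_r(x-Y)-b_r(x)|.$$

Thus $\|\xi_v\|_\infty\le\|b_r'\|_\infty\mathbf E|Y|$ and $\|\xi_v\|\le\|b_r'\|\,\mathbf E|Y|$. Both tend to zero as $r\to\infty$, uniformly on $\bar O$. In particular, $\liminf_rF_1(s_u)\ge\sqrt\pi\sigma_0\eta^2$.

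For $v\in\partial O$ and $\sigma^2=\sigma_0^2+\tau^2$, (6) gives $\kappa_\sigma*s_v\le\kappa_\tau*\xi_v$, where $\kappa_0=\delta_0$. Using $\sigma\le\sigma_0+\tau$ and the Cauchy–Schwarz inequality,

$$F_1(s_v)\le\sqrt\pi\sigma_0\|\xi_v\|_\infty^2+\tfrac12\|\xi_v\|^2 .$$

We can therefore fix $r$ such that

$$F_1(s_u)>m\sup_{v\in\partial O}F_1(s_v).\tag{8}$$

*Step 4: Unbounded $\Omega$, adding a background.* Take the noise density $p_R=b_R+b_rw\ge0$, where $R\in\Omega$, $R\ge r$ and $R\to\infty$. Put $z=b_R*q_v-b_R$. By Jensen's inequality,

$$\|z\|^2\le\mathbf E\|b_R(\cdot-hv)-b_R\|^2=-2\langle b_R,z\rangle=2\sqrt\pi R\,\mathbf E\big[1-e^{-(hv)^2/4R^2}\big].$$

This tends to zero uniformly on $\bar O$ by dominated convergence, since $R(1-e^{-x^2/4R^2})\le|x|/2$. Likewise $\langle b_R,s_v\rangle\to\int b_rw$ uniformly. Substituting $g=b_R+d$ in (1) gives, uniformly on $\bar O$,

$$F(p_R*q_v)=\tfrac12\|b_R\|^2+\int b_rw+M_R(v)+o(1),$$

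where

$$M_R(v)=\max_{d\in\mathcal G-b_R}\Big\{\langle d,z+s_v\rangle-\tfrac12\|d\|^2\Big\}.$$

Since $b_R$ is an admissible component and $m\ge2$, we have $\liminf_RM_R(u)\ge F_1(s_u)$.

For the boundary, take $R_n\to\infty$, points $v_n\to v$ in $\partial O$, and maximizers $d_n$. Comparison with $d=0$ shows that $\|d_n\|$ is bounded. A component of $b_{R_n}+d_n$ with height $H$ exceeds $H/2$ on an interval of length $2\sigma_0$. Hence $\sqrt{2\sigma_0}\,(H/2-1)\le\|d_n\|$, and all heights are bounded.

Along a subsequence, each component therefore converges pointwise to an admissible Gaussian or to a constant. So $d_n$ converges pointwise and boundedly to $d+\text{const}$, with $d\in\mathcal G$. By Fatou's lemma the limit is in $L_2$, so the constant is zero. Since $s_{v_n}\to s_v$ in $L_1$, along this subsequence

$$\limsup_nM_{R_n}(v_n)\le\langle d,s_v\rangle-\tfrac12\|d\|^2\le mF_1(s_v).$$

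By compactness of $\partial O$ and (8), the density $p_R$ works for large $R$. ∎

The criterion can be made explicit for the usual input models. A random variable $Z$ is *self-decomposable* if, for every $s\in(0,1)$,

$$Z\overset d=sZ+W_s\quad\text{with }W_s\text{ independent of }Z.\tag{9}$$

We use the following facts from [10, Secs. 15, 24, 26, 27]. In (9), both $Z$ and $W_s$ are infinitely divisible, and a nonconstant $Z$ has a density. A nonconstant infinitely divisible variable has unbounded support, and it is Gaussian if its tails are sub-Gaussian.

**Theorem 2:**

1. If every $hu$ is self-decomposable, then for every noise law and every $u\ne0$, the function $t\mapsto\Phi(tu)$ is strictly decreasing on $[0,\infty)$. In particular, $\beta^*$ is the only local maximizer.
2. Suppose that $h$ has independent coordinates or is spherically symmetric. Then $h$ is trap-free if and only if each coordinate is self-decomposable.
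3. If $h$ is bounded and symmetric about its mean, or has finite support, then it is not trap-free.

*Proof:* 1) Apply (9) to $Z=thu$ with $t>0$. The variable $W_s$ is not constant. Otherwise the characteristic function of $Z$ would satisfy $|\phi(\omega)|=|\phi(s^n\omega)|\to1$, and $Z$ would be constant. So $W_s$ is unbounded, and Property 3 gives $\Phi(tu)<\Phi(stu)\le\Phi(0)$.

2) Self-decomposability is preserved by scaling and by independent sums, so sufficiency follows from part 1.

For necessity, note first that there is $\delta>0$ with

$$\Pr(|hv+c|>\delta\|v\|)\ge\delta\qquad\text{for all }v\ne0,\ c\in\mathbb R.\tag{10}$$

Otherwise there would be unit vectors $v_n\to v$ with $hv_n+c_n\to0$ in probability, and $hv$ would be constant.

Fix $s\in(0,1)$, and let $u$ be the first coordinate vector. Apply Theorem 1 with $O=(s,R)\times(-R,R)^{L-1}$ in the independent case, and with $O=\{s<\|v\|<R\}$ in the spherical case. By (4) and (10),

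$$\Pr(\|V\|\ge R)\le\delta^{-1}\Pr(|h_1|>\delta R)\to0\qquad(R\to\infty).$$

On the complementary event, $V_1=s$ in the first case and $\|V\|=s$ in the second. Put $W'_R=W+\sum_{j\ge2}h_jV_j$ or $W'_R=W$, respectively. Then $W'_R$ is independent of $h_1$, and the law of $sh_1+W'_R$ tends to that of $h_1$ in total variation. Hence $W'_R$ is tight, and a subsequential limit gives (9) for $h_1$. The other coordinates are treated in the same way.

3) In the symmetric case, center $h$ and use the norm $|v|_h=\operatorname{ess\,sup}|hv|$. Let $u$ maximize $\mathbf E(hu)^2$ subject to $|u|_h=1$, and call the maximum $\gamma>0$. Take $O=\{s<|v|_h<2\}$. A decomposition with $V\in\partial O$ forces $|V|_h+|W|\le1$, so $|V|_h=s$ and $|W|\le1-s$. Taking second moments gives $\gamma\le s^2\gamma+(1-s)^2$, which is false for $s$ near 1.

For finite support $\{x_j\}$, choose $u$ with all $x_ju$ distinct. Take a small ball $O$ around $u$ on whose closure their strict order does not change. A decomposition forces $x_jV+W=x_ju$ for every $j$, so $V=u\notin\partial O$. ∎

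*Remark:* Being trap-free is invariant under invertible affine maps of $h$, so part 2 also covers elliptical inputs and invertible linear mixtures of independent sources. The Gaussian, Laplace, logistic, Student, stable, gamma and lognormal laws are self-decomposable [14]. Among sub-Gaussian inputs with independent coordinates, *only Gaussian inputs are trap-free*.

## IV. CONVERGENCE OF THE ALTERNATING OPTIMIZATION

A finite-sample result needs a quantitative slope. It comes from two lemmas. The first is a known Stein identity for self-decomposable laws (see [15]), which we derive in the form needed. For a smooth function $G$, put

$$D_G(y)=\frac{2\,[G(y)-G(0)-yG'(0)]}{y^2}=2\int_0^1(1-t)G''(ty)\,dt .$$

**Lemma 1:** Let $Z$ be self-decomposable with mean 0 and variance 1. There is a probability measure $\mu$ such that, for every bounded $f$ with three bounded derivatives,

$$\mathbf E[Zf'(Z)]=\int D_G\,d\mu,\qquad G(y)=\mathbf Ef(Z+y).$$

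In particular, the characteristic function $\phi$ of $Z$ satisfies

$$\frac{\omega\phi'(\omega)}{\phi(\omega)}=2\int\frac{e^{i\omega y}-1-i\omega y}{y^2}\,\mu(dy).\tag{11}$$

*Proof:* In (9), $W_s$ has mean 0 and variance $1-s^2$. Define the probability measure $\mu_s(dy)=y^2\Pr(W_s\in dy)/(1-s^2)$, and put $G_s(y)=\mathbf Ef(sZ+y)$. Then

$$\frac{\mathbf Ef(Z)-\mathbf Ef(sZ)}{1-s}=\frac{1+s}2\int D_{G_s}\,d\mu_s .$$

As $s\to1$, $D_{G_s}$ converges uniformly to $D_G\in C_0(\mathbb R)$. Let $\mu$ be a vague limit point of $\mu_s$. This proves the identity, and $f(x)=e^{i\omega x}$ gives (11). Dividing (11) by $\omega^2$ and letting $\omega\to0$ shows that $\mu(\mathbb R)=1$. ∎

The second lemma says that density matching always produces curvature.

**Lemma 2:** If $\Omega=[\sigma_0,\infty)$ and $g$ is optimal for a probability measure $P$, then $\int g''\,dP\le-8F(P)^3$.

*Proof:* The kernel $g*\kappa_{\sqrt t}$ is admissible for $t\ge0$. Differentiating $U$ at $t=0$ gives $\int g''\,dP\le-\|g'\|^2$. By Property 2, $\|g\|^4=(\int g\,dP)^2\le\|g\|_\infty^2\le\|g\|\|g'\|$. Hence $\|g'\|^2\ge\|g\|^6=8F(P)^3$. ∎

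**Theorem 3:** Let $\Omega=[\sigma_0,\infty)$. Let the coordinates of $h$ be independent copies of a variable $Z$ as in Lemma 1, with $\mathbf EZ^4<\infty$ and $0\in\operatorname{supp}\mu$. For any $B,\alpha,\delta>0$, there are $C<\infty$ and $\theta\in(0,1)$, depending only on $m,\sigma_0,B,\alpha,\delta$ and the law of $Z$, with the following property.

Suppose that the noise gives mass at least $\alpha$ to some interval of length $2B$, and that $N\ge CL$. With probability at least $1-\delta$, every run of Algorithm 1 with $\|\beta_0-\beta^*\|\le B$ satisfies

$$\|\beta_k-\beta^*\|\le C\Big(\theta^k+\sqrt{L/N}\Big)\qquad\text{for all }k\ge0 .$$

The proof is in Appendix A. Every noise law and every starting point is covered by some choice of $B$ and $\alpha$.

*Remark:* Equation (11) determines $\mu$, by uniqueness of the Lévy–Khintchine representation. For the Laplace law it gives $\mu(dy)=y^2\Pr(Z\in dy)$, so $0\in\operatorname{supp}\mu$. If $\mu$ vanishes near 0, the real part of (11) is bounded, so $|\phi|$ decays at most polynomially. The support condition therefore also holds for Gaussian, logistic and Student laws.

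## V. EXAMPLES

### A. Linear Regression with Uniform Inputs

The first experiment of [4] has $h$ uniform on $[-2,2]^2$, $\beta^*=[1,2]^T$, $\beta_0=0$ and a finite $\Omega$. Keep these, and take the noise density proportional to $b_R(x)(1+\cos x)$, which is symmetric and light-tailed. By (7), the unnormalized surface increases, as $R\to\infty$, to

$$m\sqrt\pi\,\max_{\sigma\in\Omega}\ \sigma\left(1+e^{-\sigma^2/2}\left|\frac{\sin2u_1}{2u_1}\cdot\frac{\sin2u_2}{2u_2}\right|\right)^2 .$$

The lines on which the product vanishes divide the plane into cells. Each noncentral cell is a trap for large $R$, so the number of spurious maxima is unbounded as $R$ grows.

The initial point $u_0=[1,2]^T$ lies in the cell $(-\pi/2,\pi/2)\times(\pi/2,\pi)$. Fix a large $R$. By Property 4, almost surely for all large $N$, every iterate of Algorithm 1 misses the second weight by more than $\pi/2$.

### B. A Bounded Trap-Free Input

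Identify $\mathbb R^2$ with $\mathbb C$, so that $hu$ means $\operatorname{Re}(\bar uh)$. Let $B_t$ be a standard Brownian motion, and put

$$h=\int_0^\infty e^{-t+iB_t}\,dt .$$

This is low-pass filtered phase noise, of the kind studied in [16]. We have $|h|\le1$, so no nonzero projection is self-decomposable. Brownian paths close to $\omega t$ on a long interval show that the support contains $1/(1-i\omega)$ for every real $\omega$. Hence it is not contained in a line.

Given a region $O$ and $u\in O$, let $\tau$ be the first exit time of $ue^{-t-iB_t}$ from $O$. It is finite because this path tends to 0, and $V=ue^{-\tau-iB_\tau}$ lies on $\partial O$. By the strong Markov property,

$$\operatorname{Re}(\bar uh)=\operatorname{Re}(\bar Vh')+\operatorname{Re}\Big(\bar u\int_0^\tau e^{-t+iB_t}dt\Big),$$

where $h'$ is a copy of $h$ independent of the path up to $\tau$. This is (4), so $h$ is trap-free. Thus the criterion of Theorem 1 is strictly weaker than self-decomposability, and symmetry cannot be dropped from part 3 of Theorem 2.

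## VI. CONCLUSION

We characterized the inputs for which the MKC objective has no traps under any noise. The condition is a decomposition property of the input alone, and for independent or spherical features it is self-decomposability. When it fails, no fixed number of kernels removes the traps. Under the hypotheses of Theorem 3, alternating optimization reaches the parametric rate from a number of samples proportional to the dimension. The statements about iterates assume an exact fit of the $3m$ kernel parameters, and do not cover the K-means approximation of that fit used in [4].

## APPENDIX A: PROOF OF THEOREM 3

Below, $C$ may change from line to line and has the dependence allowed in the theorem. The letter $v$ denotes a unit vector.

*Step 1: Uniform deviations.* Let $H$ range over half-spaces in the variable $(\rho,h)$, and put

$$\varepsilon=\sup_H|(\hat{\mathbf E}-\mathbf E)1_H|+\sup_{H,v}|(\hat{\mathbf E}-\mathbf E)[hv\,1_H]| .$$

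We claim that $\mathbf E\varepsilon\le C\sqrt{L/N}$. We use the following case of [17, Cor. 5.1]. For a class of sets with VC dimension $O(L)$ and probabilities at most $s^2\le1$, the expected uniform deviation is at most

$$C\Big(s\sqrt{L\log(3/s)/N}+L\log(3/s)/N\Big).\tag{12}$$

Taking $s=1$ handles the first term of $\varepsilon$. For the second, put $M=(N/L)^{1/4}$ and write

$$hv=\int_0^M\big(1\{hv>t\}-1\{-hv>t\}\big)dt+\zeta_v,\qquad|\zeta_v|=(|hv|-M)_+ .$$

Since $\mathbf E(hv)^4\le\mathbf EZ^4+3$, (12) applies to the sets $H\cap\{hv>t\}$ with $s=\min(1,Ct^{-2})$. Integrating over $t$ gives at most $C\sqrt{L/N}+CM\log(3M)L/N\le C\sqrt{L/N}$.

The remainder contributes at most $\sup_v(\hat{\mathbf E}-\mathbf E)|\zeta_v|+2\sup_v\mathbf E|\zeta_v|$. Because $|\zeta_v|$ is a 1-Lipschitz function of $hv$, symmetrization and contraction bound the mean of the first term by $C\sqrt{L/N}$. The second term is at most $CM^{-3}$. This proves the claim.

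Latała's inequality [18] bounds the expected operator norm of the $N\times L$ input matrix by $C(\sqrt N+\sqrt L+(NL)^{1/4})$. So, with probability at least $1-\delta$,

$$\varepsilon\le C\sqrt{L/N},\qquad 0\prec\hat{\mathbf E}[h^Th]\preceq CI .$$

We work on this event. Taking $N/L$ large makes $\varepsilon$ as small as needed. Writing a function of bounded variation as an integral of half-line indicators and using Property 2, we get, for all $g\in\mathcal G_0$, $u$ and $y$,

$$|\hat\Phi(u)-\Phi(u)|+|(\hat{\mathbf E}-\mathbf E)g''(e+y)|+\|(\hat{\mathbf E}-\mathbf E)[g'(e)h]\|\le C\varepsilon.\tag{13}$$

*Step 2: The iterates stay in a fixed ball.* By Chebyshev's inequality, the initial error has mass at least $3\alpha/4$ in an interval of length $6B$. Property 1 gives

$$\Phi(u_0)\ge4a,\qquad\text{where}\quad 4a=\sqrt\pi\sigma_0\big(\tfrac34\alpha\kappa_{\sigma_0}(3B)\big)^2 .$$

We may assume $|\hat\Phi-\Phi|\le a$. By Property 4, all iterates lie in $S=\{\Phi\ge2a\}$, and $\hat\Phi\ge a$ on $S$. By Theorem 2, $S$ is star-shaped about 0.

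We next bound $S$ independently of $L$. Integrating the real part of (11) gives

$$-\log|\phi(\omega)|=2\int y^{-2}\int_0^{|\omega y|}\frac{1-\cos t}{t}\,dt\ \mu(dy).$$

The inner integral is at least a constant times $\log(1+\omega^2y^2)$, which is at least $\min(1,y^2)\log(1+\omega^2)$. Hence $|\phi(\omega)|\le(1+\omega^2)^{-\gamma}$ for some $\gamma>0$, and $\prod_j|\phi(u_j\omega)|\le(1+\|u\|^2\omega^2)^{-\gamma}$. Since $\sqrt\pi\sigma\kappa_\sigma\le1$, Property 1 and Fourier inversion give

$$\Phi(u)\le m\int e^{-\sigma_0^2\omega^2/2}\,(1+\|u\|^2\omega^2)^{-\gamma}\,d\omega .$$

This tends to zero as $\|u\|\to\infty$. So $S$ lies in a ball about 0 of radius $r\le C$.

*Step 3: The radial slope.* Let $u=tv\in S$ with $t>0$, and let $g$ be any empirically optimal kernel at $u$. Put $G(y)=\mathbf Eg(e+y)$ and $\hat G(y)=\hat{\mathbf E}g(e+y)$.

The centers are free, so $\hat G$ has a global maximum at 0. Hence $D_{\hat G}\le0$ everywhere. Lemma 2 gives $D_{\hat G}(0)\le-8a^3$. Since $|g'''|\le C$, we have $D_{\hat G}\le-4a^3$ on $[-\tau,\tau]$ for a constant $\tau>0$. By (13), $|D_G-D_{\hat G}|\le C\varepsilon$.

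Apply Lemma 1 to each coordinate, with $f(x)=\mathbf Eg(\rho+\sum_{l\ne j}h_lu_l+u_jx)$, and sum over $j$:

$$\mathbf E[hu\,g'(e)]=\sum_ju_j^2\int D_G(u_jy)\,\mu(dy)\le t^2\Big(-4a^3\mu\big([-\tau/r,\tau/r]\big)+C\varepsilon\Big).$$

Because $0\in\operatorname{supp}\mu$, this is at most $-t^2/C$ for small $\varepsilon$. Also $|\mathbf E[hv\,g'(e)]|=|\mathbf E[hv\,(g'(e)-g'(\rho))]|\le Ct$. By (13),

$$-Ct-C\varepsilon\le\hat{\mathbf E}[hv\,g'(e)]\le-t/C+C\varepsilon.\tag{14}$$

*Step 4: Linear convergence.* The function $t\mapsto\hat\Phi(tv)$ is Lipschitz. Wherever it is differentiable, its derivative is the middle term of (14), because the objective with the optimal kernel held fixed touches it from below. Put $\Gamma(u)=\hat\Phi(0)-\hat\Phi(u)$. Integrating (14) along rays gives

$$\|u\|^2/C-C\varepsilon^2\le\Gamma(u)\le C(\|u\|^2+\varepsilon^2)\qquad(u\in S).\tag{15}$$

By (14), $\|\nabla_k\|\ge\|u_k\|/C-C\varepsilon$. By Property 2 and Step 1, $A_k\preceq CI$. Property 4 and (15) now yield

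$$\Gamma(u_k)-\Gamma(u_{k+1})\ge\|u_k\|^2/C-C\varepsilon^2\ge(1-\theta^2)\Gamma(u_k)-C\varepsilon^2$$

for some $\theta\in(0,1)$. Hence $\Gamma(u_k)\le C(\theta^{2k}+\varepsilon^2)$. The lower bound in (15) gives the theorem. ∎

## REFERENCES

[1] W. Liu, P. P. Pokharel, and J. C. Príncipe, "Correntropy: Properties and applications in non-Gaussian signal processing," *IEEE Trans. Signal Process.*, vol. 55, pp. 5286–5298, 2007.

[2] B. Chen, X. Wang, N. Lu, S. Wang, J. Cao, and J. Qin, "Mixture correntropy for robust learning," *Pattern Recognition*, vol. 79, pp. 318–327, 2018.

[3] B. Chen, X. Wang, Y. Li, and J. C. Príncipe, "Maximum correntropy criterion with variable center," arXiv:1904.06501, 2019.

[4] B. Chen, Y. Xie, X. Wang, Z. Yuan, P. Ren, and J. Qin, "Multi-kernel correntropy for robust learning," arXiv:1905.10115, 2019.

[5] D. W. Scott, "Parametric statistical modeling by minimum integrated square error," *Technometrics*, vol. 43, pp. 274–285, 2001.

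[6] M. Syed, P. Pardalos, and J. C. Príncipe, "Invexity of the minimum error entropy criterion," *IEEE Signal Process. Lett.*, vol. 20, pp. 1159–1162, 2013.

[7] S. Mei, Y. Bai, and A. Montanari, "The landscape of empirical risk for nonconvex losses," *Ann. Statist.*, vol. 46, pp. 2747–2774, 2018.

[8] R. Zhang, Y. Mei, J. Shi, and H. Xu, "Robustness and tractability for non-convex M-estimators," arXiv:1906.02272, 2019.

[9] A. Montanari and B. Saeed, "Topological trivialization in non-convex empirical risk minimization," arXiv:2602.14969, 2026.

[10] K. Sato, *Lévy Processes and Infinitely Divisible Distributions*. Cambridge Univ. Press, 1999.

[11] T. d'Orsi, G. Novikov, and D. Steurer, "Consistent regression when oblivious outliers overwhelm," arXiv:2009.14774, 2020.

[12] E. N. Torgersen, "Comparison of translation experiments," *Ann. Math. Statist.*, vol. 43, pp. 1383–1399, 1972.

[13] E. L. Lehmann, "Comparing location experiments," *Ann. Statist.*, vol. 16, pp. 521–533, 1988.

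[14] F. W. Steutel and K. van Harn, *Infinite Divisibility of Probability Distributions on the Real Line*. Marcel Dekker, 2004.

[15] B. Arras and C. Houdré, "On Stein's method for infinitely divisible laws with finite first moment," arXiv:1712.10051.

[16] G. J. Foschini and G. Vannucci, "Characterizing filtered light waves corrupted by phase noise," *IEEE Trans. Inf. Theory*, vol. 34, pp. 1437–1448, 1988.

[17] V. Chernozhukov, D. Chetverikov, and K. Kato, "Gaussian approximation of suprema of empirical processes," *Ann. Statist.*, vol. 42, pp. 1564–1597, 2014.

[18] R. Latała, "Some estimates of norms of random matrices," *Proc. Amer. Math. Soc.*, vol. 133, pp. 1273–1282, 2005.
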